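# The optimal trade-off between nonmonotonicity and complexity for nonconvex multiobjective problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order methods for nonconvex multiobjective problems with convex constraints, where the $i$th objective has a $\theta_i$-Hölder gradient. Pinheiro and Grapiglia proved that their line search method reaches an $\epsilon$-approximate Pareto critical point within $\mathcal O(\epsilon^{-(1+1/\theta_{\min})})$ iterations if its nonmonotone terms are summable. Their bound deteriorates as these terms grow. We show that nonmonotonicity can instead reduce the complexity, and we determine by how much. If the objectives may end at most $\epsilon^{-v}$ above their initial values, with $v\ge0$, the optimal number of evaluations is
$$\Theta\left(\epsilon^{-1-\max\{1/\theta_{\max},\ (1-v)/\theta_{\min}\}}\right).$$
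It is attained by a method that needs no problem constants, and the lower bound covers all randomized first-order methods. We also find the exact worst-case exponent of the Metropolis-based rule of Pinheiro and Grapiglia with decay parameter in $(0,1)$. This exponent stays bounded as $\theta_{\min}\to0$.

**Keywords:** Multiobjective optimization; Nonmonotone line searches; Hölder continuity; Worst-case complexity; Lower bounds

## 1 Introduction

### Motivation

Descent methods for multiobjective optimization move along directions that improve all objectives to first order [7, 5]. Their nonmonotone variants [6, 11] accept some steps that increase an objective. We ask what such increases can buy in the worst case.

With Lipschitz gradients, steepest descent finds an $\epsilon$-approximate Pareto critical point in $\mathcal O(\epsilon^{-2})$ iterations [8]. A common Hölder exponent was treated in [2]. Pinheiro and Grapiglia [14], building on [9], allowed a different exponent $\theta_i$ for each objective. Their main theorem gives $\mathcal O(\epsilon^{-(1+1/\theta_{\min})})$ iterations for summable nonmonotone terms, and larger bounds otherwise. The same order was later obtained for proximal methods [1, 12] and a block method [15]. In all these bounds the least smooth objective sets the rate. The authors of [15] also note that they know of no multiobjective lower bound for exponents below one.

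Here we measure nonmonotonicity by a budget $V\in\mathbb R^m_+$, and we ask for an $\epsilon$-approximate Pareto critical point with $F(x)\le F(x_0)+V$. Let $H_i$ be the Hölder constant of $\nabla f_i$, and let $\Delta_i$ bound the initial gap of $f_i$. Define
$$\mathcal C_j=\frac{\Delta_j}{\epsilon}\max\left\{\left(\frac{H_j}{\epsilon}\right)^{1/\theta_j},\ \max_{i}\left(\frac{H_i}{(1+V_i/\Delta_j)\,\epsilon}\right)^{1/\theta_i}\right\},\qquad \mathcal C=\min_j\mathcal C_j. \tag{1.1}$$

**Our main result is that $\mathcal C$ is the optimal evaluation complexity of this task for small $\epsilon$** (Theorems 5.1 and 6.3). The two bounds match up to a factor depending only on $\theta_{\min}$ and $m$, and only on $\theta_{\min}$ when the $\Delta_i$ are equal. For fixed $V$, we recover the order in [14] and prove it optimal. As $V$ grows, the exponent falls to $1+1/\theta_{\max}$. That last exponent could also be reached by minimizing the smoothest objective alone, but doing so ignores the budget.

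The gain is already present in the algorithm of [14]. We sharpen its main theorem (Theorem 3.3) and apply the result to the Metropolis-based rule proposed there. For example, let $\theta_{\min}=1/10$ and $\theta_{\max}=1$, and let the decay parameter of that rule be $\gamma=1/2$. The exponents of $1/\epsilon$ are then as follows.

| Method | Exponent |
|---|---|
| Metropolis rule, bound stated in [14] | 33 |
| Metropolis rule, theorem of [14] with sharp partial sums | 22 |
| Best possible method with a fixed budget | 11 |
| Metropolis rule, Corollary 4.2(a) | 5.5 |
| Algorithm 2 with $V_i=\epsilon^{-9/10}$ | 2 |

Several tools come from earlier work. Nesterov [13] used an additive slack in a descent test to lengthen the steps on Hölder functions. Slow examples built by Hermite interpolation are due to Cartis, Gould and Toint [4]. Our lower bound follows the scheme of Carmon, Duchi, Hinder and Sidford [3], based on a chain function, a random rotation (see also [16]) and a compression of distant queries. Related scalar bounds concern nonsmooth functions [10] and Hölder functions of one variable [17]. The chain in [3] does not have a dimension-free Hölder constant for exponents below one, so we construct another. We claim no priority for the scalar case. The new part of the lower bound is the coupling of objectives that produces the dependence on $V$.

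### Contents

Section 2 fixes the setting. Section 3 sharpens the analysis of [14], and Section 4 applies it to specific step-size rules. Section 5 presents a parameter-free method that attains (1.1). Section 6 proves the matching lower bound.

### Notations

Norms are Euclidean, inequalities between vectors are componentwise, and $I=\{1,\dots,m\}$. We write $\theta_{\min}$ and $\theta_{\max}$ for the extreme values of the $\theta_i$. For a map $g$, we put $[g]_\theta=\sup_{x\ne y}\|g(x)-g(y)\|/\|x-y\|^\theta$. An *evaluation* returns $F$ and its Jacobian at one point. Throughout, $\epsilon\in(0,1)$.

## 2 Problem Definition and Auxiliary Results

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F=(f_1,\dots,f_m)$ be continuously differentiable. The problem is to minimize $F$ over $\Omega$ in the Pareto sense, starting from $x_0\in\Omega$. A point $x\in\Omega$ is Pareto critical exactly when
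$$s(x)=\arg\min_{d\in\Omega-x}\ \max_{i\in I}\nabla f_i(x)^Td+\tfrac12\|d\|^2$$
vanishes [5].

**Definition 2.1.** A point $x\in\Omega$ is *$\epsilon$-approximate Pareto critical* if $\|s(x)\|\le\epsilon$. It is an *$(\epsilon,V)$-solution* if, in addition, $F(x)\le F(x_0)+V$.

We work with the problem class of [14].

**A1.** On $\Omega$ we have $[\nabla f_i]_{\theta_i}\le H_i$, with $\theta_i\in(0,1]$ and $H_i\ge1$, for all $i\in I$.

**A2.** We have $f_i(x_0)-\inf_\Omega f_i\le\Delta_i$, with $\Delta_i\in(0,\infty)$, for all $i\in I$.

The normalization $H_i\ge1$ can always be met by enlarging $H_i$.

**Lemma 2.2.** *Let $x,y\in\Omega$ and $i\in I$.*

*(a) $\nabla f_i(x)^Ts(x)\le-\|s(x)\|^2$.*

*(b) If $\Omega=\mathbb R^n$, $\|u\|=1$ and $\nabla f_j(x)^Tu\le-\delta$ for all $j\in I$, then $\|s(x)\|\ge\delta$.*

*(c) Under A1, $f_i(y)\le f_i(x)+\nabla f_i(x)^T(y-x)+H_i\|y-x\|^{1+\theta_i}$.*

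*Proof.* The function $\xi\mapsto\xi\max_j\nabla f_j(x)^Ts(x)+\xi^2\|s(x)\|^2/2$ attains its minimum over $[0,1]$ at $\xi=1$. Its derivative there is nonpositive, which gives (a). If $\Omega=\mathbb R^n$, optimality shows that $-s(x)$ is a convex combination of the gradients. Thus $s(x)^Tu\ge\delta$, which gives (b). Integrating A1 along the segment from $x$ to $y$ gives (c). ∎

## 3 Universal Nonmonotone Line Search Methods Revisited

We first recall the general scheme of [14].

> **Algorithm 1** (Pinheiro and Grapiglia).
>
> **Step 0.** Fix $x_0\in\Omega$, $c_1,c_2>0$ and $\beta,\rho\in(0,1)$. Let $k=0$.
>
> **Step 1.** Pick $m_k\in\{0,\dots,m\}$ and $d_k\in\Omega-x_k$ with
> $$\max_{i\in I}\nabla f_i(x_k)^Td_k\le-c_1\|s(x_k)\|^2,\qquad\|d_k\|\le c_2\|s(x_k)\|. \tag{3.1}$$
> **Step 2.** For $\ell=0,1,\dots$, pick $\nu_{k,\ell}\in\mathbb R^m_+$ and test
> $$f_i(x_k+\beta^\ell d_k)\le f_i(x_k)+\rho\beta^\ell\nabla f_i(x_k)^Td_k+[\nu_{k,\ell}]_i. \tag{3.2}$$
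> Let $\ell_k$ be the first $\ell$ for which (3.2) holds for all $i$, and holds without its last term for at least $m_k$ indices.
>
> **Step 3.** Put $x_{k+1}=x_k+\beta^{\ell_k}d_k$ and $\nu_k=\nu_{k,\ell_k}$. Increase $k$ and return to Step 1.

We call (3.2) without its last term the *Armijo inequality*. Put $\kappa=c_1/c_2$, and call $t=c_2\beta^\ell\|s(x_k)\|$ the *length* of trial $\ell$. If $\|s(x_k)\|>\epsilon$, then (3.1) gives
$$\|\beta^\ell d_k\|\le t,\qquad-\beta^\ell\nabla f_i(x_k)^Td_k\ge\kappa\epsilon t\quad(i\in I). \tag{3.3}$$
Define
$$r_i=\left(\frac{(1-\rho)\kappa\epsilon}{H_i}\right)^{1/\theta_i},\qquad\bar\nu_i=\frac{\rho\kappa\epsilon\, r_i}{2}.$$

**Lemma 3.1.** *Assume A1 and $\|s(x_k)\|>\epsilon$. A trial of length $t$ satisfies (3.2) for the index $i$ whenever*
$$H_it^{1+\theta_i}\le(1-\rho)\kappa\epsilon t+[\nu_{k,\ell}]_i.$$
*If $t\le r_i$, it satisfies the Armijo inequality for $i$.*

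*Proof.* By Lemma 2.2(c) and (3.3),
$$f_i(x_k+\beta^\ell d_k)-f_i(x_k)-\rho\beta^\ell\nabla f_i(x_k)^Td_k\le H_it^{1+\theta_i}-(1-\rho)\kappa\epsilon t.$$
Both claims follow. ∎

Call $\lambda_k\in(0,c_2\epsilon]$ *safe* if iteration $k$ rejects no trial of length at most $\lambda_k$. By Lemma 3.1, $\min\{c_2\epsilon,r_1,\dots,r_m\}$ is always safe. Positive nonmonotone terms can make much larger numbers safe.

**Lemma 3.2.** *If $\|s(x_k)\|>\epsilon$ and $\lambda_k$ is safe, the accepted trial has length $t_k\ge\beta\lambda_k$.*

*Proof.* If $\ell_k=0$, then $t_k>c_2\epsilon\ge\lambda_k$. Otherwise a trial of length $t_k/\beta$ was rejected, so $t_k/\beta>\lambda_k$. ∎

The next theorem uses these longer steps. It also shows that a nonmonotone term costs nothing once it is below $\bar\nu_j$, a threshold that involves the smoothness of $f_j$ alone.

**Theorem 3.3.** *Assume A1–A2. Suppose that Algorithm 1 has $\|s(x_k)\|>\epsilon$ for $0\le k<T$, and let $\lambda_0,\dots,\lambda_{T-1}$ be safe. Then, for every $j\in I$,*
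$$\frac{\rho\beta\kappa\epsilon}{2}\sum_{k=0}^{T-1}\lambda_k\ \le\ \Delta_j+\sum_{k<T:\ [\nu_k]_j>\bar\nu_j}[\nu_k]_j. \tag{3.4}$$

*Proof.* By (3.2) and (3.3),
$$f_j(x_k)-f_j(x_{k+1})+[\nu_k]_j\ge\rho\kappa\epsilon t_k. \tag{3.5}$$
We claim that if $[\nu_k]_j\le\bar\nu_j$, then
$$f_j(x_k)-f_j(x_{k+1})\ge\tfrac12\rho\kappa\epsilon t_k. \tag{3.6}$$
For $t_k\le r_j$, this follows from the Armijo inequality in Lemma 3.1. For $t_k>r_j$, we have $[\nu_k]_j\le\rho\kappa\epsilon t_k/2$, and it follows from (3.5).

Now sum over $k<T$, using (3.6) when $[\nu_k]_j\le\bar\nu_j$ and (3.5) otherwise. Lemma 3.2 and A2 give (3.4). ∎

## 4 Particular Cases

In this section, $T$ is any positive integer such that $\|s(x_k)\|>\epsilon$ for all $k<T$.

First take $\lambda_k=\min\{c_2\epsilon,r_1,\dots,r_m\}$. Then (3.4) implies
$$T\epsilon^{1+1/\theta_{\min}}=\mathcal O\Big(\Delta_j+\sum_{k<T}[\nu_k]_j\Big)\qquad(j\in I).$$
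Up to a constant, this is the inequality that yields the main theorem of [14]. The following rules admit larger safe lengths.

**Corollary 4.1.** *Assume A1–A2, and fix $j\in I$ and $V\in\mathbb R^m_+$. Run Algorithm 1 with $m_k\le1$ and*
$$[\nu_{k,\ell}]_j=0,\qquad[\nu_{k,\ell}]_i=\frac{V_i}{\Delta_j}\,\rho\beta^\ell\,|\nabla f_j(x_k)^Td_k|\quad(i\ne j).$$
*Then $\sum_k\nu_k\le V$, every iterate satisfies $F(x_k)\le F(x_0)+V$, and $T\le C\,\mathcal C_j$. The constant $C$ depends only on $\theta_{\min},\beta,\rho,c_1,c_2$.*

*Proof.* Summing the Armijo inequalities for $f_j$ gives $\sum_k\rho\beta^{\ell_k}|\nabla f_j(x_k)^Td_k|\le\Delta_j$. Hence $\sum_k\nu_k\le V$, and (3.2) gives the bound on $F(x_k)$.

By (3.3), $[\nu_{k,\ell}]_i\ge(V_i/\Delta_j)\rho\kappa\epsilon t$ for $i\ne j$. Lemma 3.1 therefore shows that
$$\lambda=\min\left\{c_2\epsilon,\ r_j,\ \min_i\left(\frac{\min\{\rho,1-\rho\}\,\kappa\,(1+V_i/\Delta_j)\,\epsilon}{H_i}\right)^{1/\theta_i}\right\}$$
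is safe. Theorem 3.3 gives $T\le2\Delta_j/(\rho\beta\kappa\epsilon\lambda)$. Since $1/\epsilon\le(H_j/\epsilon)^{1/\theta_j}$, this is at most $C\,\mathcal C_j$. ∎

The Metropolis rule of [14], with temperature $1/\ln(k+1)$, uses $m_k=0$ and
$$[\nu_{k,\ell}]_i=\sigma_i\,(k+1)^{-\max\{\gamma,\ f_i(x_k+\beta^\ell d_k)-f_i(x_k)\}}. \tag{4.1}$$
It depends neither on $\epsilon$ nor on the problem constants. For $\gamma\in(0,1)$, the exponent stated in [14] is $(1+1/\theta_{\min})(1+1/\gamma)$. Using $\sum_{k<T}(k+1)^{-\gamma}=\mathcal O(T^{1-\gamma})$ in their theorem lowers it to $(1+1/\theta_{\min})/\gamma$. To go further, define
$$p=1+\frac1{\theta_{\max}},\qquad b=1-\frac{\gamma}{1+\theta_{\min}},\qquad E=\frac1b\left(1+\frac{p(1-\gamma)}{\gamma}\right).$$
Applying the identity
$$1+\Big(1+\frac1\theta\Big)\frac{1-\gamma}\gamma=\Big(1-\frac\gamma{1+\theta}\Big)\frac{1+1/\theta}\gamma$$
at $\theta_{\max}$ and at $\theta_{\min}$ gives
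$$\frac p\gamma\le E\le\frac{1+1/\theta_{\min}}\gamma. \tag{4.2}$$
Both inequalities are strict when $\theta_{\min}<\theta_{\max}$.

**Corollary 4.2.** *Assume A1–A2, and use (4.1) with $\gamma\in(0,1)$.*

*(a) If all $\sigma_i>0$, then $T=\mathcal O(\epsilon^{-E})$. For $\gamma=1/2$ we have $E<4+2/\theta_{\max}$, whatever $\theta_{\min}$ is.*

*(b) If $\sigma_j=0$, $\sigma_i>0$ for $i\ne j$, and $\gamma\le1/2$, then $T=\mathcal O(\epsilon^{-(1+1/\theta_j)})$.*

*Proof.* Choose $a\in(0,1]$ such that $H_ia\le\min\{\sigma_i,\gamma\}$ whenever $\sigma_i>0$. For such $i$, for $k<T$ and for $t\le aT^{b-1}$,
$$H_it^{1+\theta_i}\le H_it^{1+\theta_{\min}}\le\min\{\sigma_i,\gamma\}(k+1)^{-\gamma}.$$
By Lemma 2.2(c), a trial of this length increases $f_i$ by at most $\gamma$. Hence $[\nu_{k,\ell}]_i=\sigma_i(k+1)^{-\gamma}$, and Lemma 3.1 gives (3.2) for $i$.

(a) The number $\min\{c_2\epsilon,aT^{b-1}\}$ is safe. Choose $j$ with $\theta_j=\theta_{\max}$, so that $\bar\nu_j$ is a constant multiple of $\epsilon^p$. Since $[\nu_k]_j\le\sigma_j(k+1)^{-\gamma}$, only indices with $k+1=\mathcal O(\epsilon^{-p/\gamma})$ occur on the right of (3.4). Therefore
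$$\min\{\epsilon^2T,\ \epsilon T^b\}=\mathcal O\big(\epsilon^{-p(1-\gamma)/\gamma}\big).$$
If the second term is the minimum, then $T=\mathcal O(\epsilon^{-E})$. Otherwise $T=\mathcal O(\epsilon^{-p/\gamma})$, because $p\ge2$, and (4.2) applies. For $\gamma=1/2$ we have $b>1/2$, so $E<2(1+p)$.

(b) The number $\min\{c_2\epsilon,r_j,aT^{b-1}\}$ is safe, and the right side of (3.4) is $\Delta_j$. Thus $\min\{\epsilon^{1+1/\theta_j}T,\epsilon T^b\}=\mathcal O(1)$. The claim follows from $1/b\le2\le1+1/\theta_j$. ∎

The exponent $E$ cannot be lowered.

**Proposition 4.3.** *Let $m=2$, $\theta_1\le\theta_2$, $d_k=s(x_k)$, $\beta=1/2$ and $0<\sigma_1=\sigma_2\le\gamma<1$. For every small $\epsilon$, there is a problem on $\Omega=\mathbb R$ on which rule (4.1) needs at least a constant times $\epsilon^{-E}$ iterations. It satisfies A1–A2 with constants independent of $\epsilon$.*

*Proof.* Put $w_k=\sigma_1(k+1)^{-\gamma}$. As $w_k\le\gamma$, replacing $[\nu_{k,\ell}]_i$ by $w_k$ does not change the outcome of (3.2). Let
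$$g=2\epsilon,\qquad K=\lfloor(\sigma_1\epsilon^{-p})^{1/\gamma}\rfloor,\qquad N=\lfloor\delta\epsilon^{-E}\rfloor,$$
where $\delta>0$ is a small constant. We have $w_k\ge\epsilon^p$ for $k<K$. By (4.2), we may also assume $w_k\ge8g^{1+1/\theta_1}$ for $k<N$.

*Construction.* Put $\tau_k=w_k^{1/(1+\theta_2)}/16$ for $k<K$, and $\tau_k=w_k^{1/(1+\theta_1)}/16$ otherwise. Let $t_k$ be the largest number $2^{-\ell}g$, with $\ell\ge0$, that does not exceed $\tau_k$. Then $t_k$ is nonincreasing, and $gt_k\le w_k/8$ for $k<N$.

Call $k$ *active* if $t_k<g$. In that case $t_k>\tau_k/2$. Every $k\ge K/2$ is active, because $w_k\le2\epsilon^p$ there.

Set $e_{1,k}=3w_k/4$ for active $k$, and $e_{1,k}=0$ otherwise. Set $e_{2,k}=e_{1,k}$ for $k<K$, and $e_{2,k}=-gt_k$ otherwise. Let $x_0=0$ and $x_{k+1}=x_k+t_k$. Define $f_i(x)=-gx$ for $x\le0$, and
$$f_i(x_k+\xi t_k)=f_i(x_k)-g\xi t_k+(e_{i,k}+gt_k)(3\xi^2-2\xi^3)\qquad(0\le\xi\le1,\ k<N).$$
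For $x\ge x_N$, continue with $f_i'(x)=\min\{0,(x-x_N)^{\theta_i}-g\}$. On this last piece $f_i$ drops by at most $g^{1+1/\theta_i}$.

*Assumptions.* In every case $0\le e_{i,k}+gt_k=\mathcal O(t_k^{1+\theta_i})$. So $f_i'$ has a uniformly bounded $\theta_i$-Hölder constant on each piece. It equals $-g$ at every node, so A1 holds.

The values $f_1(x_k)$ are nondecreasing, which gives $f_1\ge-1$. The same holds for $f_2$ if $N\le K$. If $N>K$, then $f_2(x_K)\ge\frac34\sum_{K/2\le k<K}w_k$, which is at least a constant times $\epsilon^{-p(1-\gamma)/\gamma}$. Between $x_K$ and $x_N$, the function $f_2$ decreases by
$$g\sum_{K\le k<N}t_k=\mathcal O(\epsilon N^b)=\mathcal O\big(\delta^b\epsilon^{-p(1-\gamma)/\gamma}\big).$$
For small $\delta$ we again obtain $f_2\ge-1$, so A2 holds.

*Iterates.* At each node $s(x_k)=g>\epsilon$. The trial of length $t_k$ passes, since $e_{i,k}\le w_k-\rho gt_k$. Longer trials exist only for active $k$. If also $k\le N-2$, they land in $[x_{k+2},\infty)$, where
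$$f_1\ge f_1(x_k)+\tfrac34(w_k+w_{k+1})-\tfrac18w_k>f_1(x_k)+w_k,$$
because $w_{k+1}>w_k/2$. They are therefore rejected, and the method visits $x_0,\dots,x_{N-1}$. ∎

## 5 A New Nonmonotone Method with Optimal Complexity

Corollary 4.1 requires a good index $j$ and a bound $\Delta_j$, and it does not count backtracking evaluations. We remove these drawbacks by applying the two tests of Algorithm 1 to the whole trajectory. When a test fails, the step length is halved and the trajectory starts again.

> **Algorithm 2** (Budgeted nonmonotone method).
>
> **Step 0.** Fix $x_0\in\Omega$, $\epsilon$, $V\in\mathbb R^m_+$ and a nonempty $J\subset I$. Let $r=\epsilon$ and $k=0$.
>
> **Step 1.** If $\|s(x_k)\|\le\epsilon$, return $x_k$.
>
> **Step 2.** Compute $x^+=x_k+r\,s(x_k)/\|s(x_k)\|$ and
> $$e_i=f_i(x^+)-f_i(x_0)+(k+1)r\epsilon/2\qquad(i\in I).$$
> **Step 3.** If $\min_{j\in J}e_j\le0$ and $e\le V$, put $x_{k+1}=x^+$ and increase $k$. Otherwise halve $r$ and reset $k=0$. Return to Step 1.

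**Theorem 5.1.** *Assume A1–A2, and suppose $\Delta_J:=\max_{j\in J}\Delta_j\ge\epsilon^2$. Define $r_*$ by*
$$\frac1{r_*}=\max\left\{\min_{j\in J}\left(\frac{2H_j}\epsilon\right)^{1/\theta_j},\ \max_{i\in I}\left(\frac{2H_i}{(1+V_i/\Delta_J)\,\epsilon}\right)^{1/\theta_i}\right\}.$$
*Then Algorithm 2 returns an $(\epsilon,V)$-solution after at most $1+12\Delta_J/(\epsilon r_*)$ evaluations.*

*Proof.* In Step 2 we have $r\le\epsilon<\|s(x_k)\|$, so $x^+\in\Omega$ by convexity. Every accepted point satisfies $F(x^+)\le F(x_0)+V$. Hence a returned point is an $(\epsilon,V)$-solution.

By Lemma 2.2(a) and (c), a step of length $r$ increases $f_i$ by at most $H_ir^{1+\theta_i}-r\epsilon$. Summing along the current trajectory gives
$$e_i\le(k+1)\,r\,\big(H_ir^{\theta_i}-\epsilon/2\big). \tag{5.1}$$
Moreover, by A2,
$$\min_{j\in J}e_j\le0\quad\Longrightarrow\quad(k+1)r\le2\Delta_J/\epsilon. \tag{5.2}$$

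Suppose $r\le r_*$. Some $j\in J$ then has $H_jr^{\theta_j}\le\epsilon/2$, so $e_j\le0$ by (5.1). Every $i$ has $H_ir^{\theta_i}-\epsilon/2\le\epsilon V_i/(2\Delta_J)$, so (5.1) and (5.2) give $e_i\le V_i$. Thus such a value of $r$ is never halved. Since $r_*\le\epsilon$, all values used exceed $r_*/2$.

For a given $r$, (5.2) allows at most $2\Delta_J/(\epsilon r)$ accepted trials, and there is at most one rejected trial. As $\epsilon r\le\Delta_J$, this makes at most $3\Delta_J/(\epsilon r)$ evaluations. The sum of $1/r$ over the values used is at most $4/r_*$. Adding the evaluation at $x_0$ finishes the proof. ∎

**Corollary 5.2.** *Assume A1–A2 and $\epsilon^2\le\min_i\Delta_i$, and let $B=1+12\cdot2^{1/\theta_{\min}}\mathcal C$.*

*(a) If the $\Delta_i$ are equal, Algorithm 2 with $J=I$ uses at most $B$ evaluations.*

*(b) In general, interleaving the $m$ runs with $J=\{j\}$ finds an $(\epsilon,V)$-solution within $mB$ evaluations.*

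*Neither procedure needs the $\theta_i$, $H_i$ or $\Delta_i$, or the identity of the smoothest objective.*

*Proof.* In (a), $\Delta_I/(\epsilon r_*)\le2^{1/\theta_{\min}}\mathcal C$. For $J=\{j\}$, the corresponding bound is $2^{1/\theta_{\min}}\mathcal C_j$. Give the $m$ runs one evaluation each in turn, and stop when one of them does. ∎

## 6 Lower Complexity Bounds

A *first-order method* chooses each evaluation point, and its output, as a measurable function of a random seed and the earlier answers. It may know all the parameters in (1.1).

In this section, $C$ denotes positive constants depending only on $\theta_{\min}$, and $\theta$ ranges over $[\theta_{\min},1]$. Since $\min\{1,\xi\}\le\xi^\theta$ for $\xi\ge0$,
$$\|g\|\le A\ \text{ and }\ [g]_1\le A/R\quad\Longrightarrow\quad[g]_\theta\le2AR^{-\theta}. \tag{6.1}$$
Let $\psi(\xi)$ equal $0$ for $\xi\le0$, $\xi^2/2$ on $[0,1]$, and $\xi-1/2$ for $\xi\ge1$.

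We begin with a chain function whose Hölder constant does not grow with its length.

**Lemma 6.1.** *For every power of two $T$, there are $R\ge1$ and a smooth function $P:\mathbb R^T\to[0,CT]$ with the following properties.*

*(a) $\partial_kP(z)\ge0$, with equality if $z_k\ge3R$.*

*(b) If all $z_k\ge-1$ and $z_T\le R$, then $\partial_kP(z)\ge1$ for some $k$.*

*(c) If $1\le k\le T$ and $|z_i|<1/2$ for all $i\ge k$, then $P(z)=P(z_1,\dots,z_k,0,\dots,0)$.*

*(d) $\|\nabla P\|\le CT^{\theta/(1+\theta)}$ and $[\nabla P]_\theta\le C$.*

*Proof.* Fix smooth nondecreasing functions $a$ and $\chi$ such that:

- $a=0$ on $(-\infty,1]$ and $a=1$ on $[2,\infty)$;
- $\chi=0$ on $(-\infty,1/2]$, $\chi'\ge1$ on $[1,2]$, and $\chi=2$ on $[3,\infty)$.

Let $q=2^{2/(2+\theta_{\min})}$, so that $1<q<2<q^{1+\theta_{\min}}$. Put $R_l=q^l$, $M_0=4$ and $M_{l+1}=2M_l+4R_l$. Since $q<2$, we have $M_l\le C2^l$.

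We define $P_l$ on $\mathbb R^{2^l}$ recursively, starting from $P_0(w)=2\chi((w+3)/2)$. For $u,v\in\mathbb R^{2^l}$ with last coordinates $y$ and $w$, write $\alpha=a(y/R_l)$ and set
$$P_{l+1}(u,v)=(1-\alpha)P_l(u)+\alpha\big(M_l+P_l(v)\big)+R_l\chi(y/R_l)+R_l\chi(w/R_l).$$
By induction, $0\le P_l\le M_l$. Let $e_y,e_w$ be the coordinate vectors of $y,w$. Then
$$\nabla P_{l+1}=\big((1-\alpha)\nabla P_l(u),\ \alpha\nabla P_l(v)\big)+Z_l, \tag{6.2}$$
where
$$Z_l=\left[\frac{a'(y/R_l)}{R_l}\big(M_l+P_l(v)-P_l(u)\big)+\chi'(y/R_l)\right]e_y+\chi'(w/R_l)\,e_w.$$
We prove the claims for $P=P_l$, $R=R_l$ and $T=2^l$. Properties (a)–(c) are immediate for $l=0$, and we proceed by induction.

(a) All terms in (6.2) are nonnegative. Their $k$th entries vanish when the $k$th coordinate is at least $3R_l$.

(b) Here $w\le R_{l+1}<2R_l$. If $y$ or $w$ lies in $[R_l,2R_l]$, a $\chi'$ term is at least one. Otherwise $w<R_l$, and two cases remain. If $y<R_l$, then $\alpha=0$ and the induction hypothesis applies to $u$. If $y>2R_l$, then $\alpha=1$ and it applies to $v$. The other terms of (6.2) cannot cancel the entry found.

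(c) The term $\chi(w/R_l)$ vanishes both before and after truncation. If $k\le2^l$, then also $|y|<1/2$ at both points, so $P_{l+1}(u,v)=P_l(u)$ and the hypothesis applies to $u$. If $k>2^l$, truncation leaves $u$ unchanged and the hypothesis applies to $v$.

(d) Put $\Gamma_l=(2/q)^l$ and $G_l=\sup\|\nabla P_l\|$. We have $\|Z_l\|\le C\Gamma_l$, so $G_{l+1}\le G_l+C\Gamma_l$. Hence
$$G_l\le C\Gamma_l=CT^{\theta_{\min}/(2+\theta_{\min})}\le CT^{\theta/(1+\theta)}.$$
Differentiating $Z_l$ gives
$$[Z_l]_1\le C\left(\frac{M_l}{R_l^2}+\frac{G_l+1}{R_l}\right)\le\frac{C\Gamma_l}{R_l}.$$
By (6.1), $[Z_l]_\theta\le C\Gamma_lR_l^{-\theta}$. The weights $1-\alpha$ and $\alpha$ sum to one, so the first term in (6.2) has Hölder constant at most $[\nabla P_l]_\theta+CG_lR_l^{-\theta}$. Consequently,
$$[\nabla P_{l+1}]_\theta\le[\nabla P_l]_\theta+C\big(2/q^{1+\theta_{\min}}\big)^l.$$
These increments are summable. ∎

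Next we hide the chain by a random rotation, following [3].

**Lemma 6.2.** *There is $C_0\ge1$, depending only on $\theta_{\min}$, with the following property. For every power of two $T$ and every $\delta>0$, there are a dimension $n$ and a random function $h:\mathbb R^n\to[0,\infty)$ that always satisfies*
$$h(0)\le C_0T,\qquad\|\nabla h\|\le C_0T^{\theta/(1+\theta)},\qquad[\nabla h]_\theta\le C_0.$$
*If a first-order method, with seed independent of $h$, generates $y_1,\dots,y_T$ from values and gradients of $h$, then $\min_k\|\nabla h(y_k)\|\ge1$ with probability at least $1-\delta$.*

*Proof.* *Construction.* Take $P$ and $R$ from Lemma 6.1. Write $z^-_k=\min\{z_k+1/2,0\}$ and set
$$Q(z)=\sup P-P(z)+\tfrac12\psi(2\|z^-\|).$$
The gradient of the last term is the projection of $2z^-$ onto the unit ball. It is nonpositive, bounded by one in norm, and 2-Lipschitz. Thus $Q$ inherits (c) and (d) of Lemma 6.1, with $Q\ge0$ and $Q(0)\le CT$.

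Let $G=1+\sup\|\nabla Q\|$ and $L=\max\{6RG,G^{1/\theta_{\min}}\}$. With $\zeta(\xi)=\xi-\psi(\xi-2)$, define
$$\pi(x)=L\,\zeta(\|x\|/L)\frac{x}{\|x\|},\qquad\phi(x)=GL\,\psi(\|x\|/L-1),$$
where $\pi(0)=0$. The map $\pi$ is the identity for $\|x\|\le2L$ and satisfies $\|\pi\|\le3L$. Its Jacobian has norm at most one and is $(C/L)$-Lipschitz.

Also, $\nabla\phi(x)=\mu(x)x$ with $0\le\mu\le G/L\le1/(6R)$. This gradient is $(CG/L)$-Lipschitz. Its norm is at most $G$, with equality for $\|x\|\ge2L$.

Let $U=[u_1,\dots,u_T]\in\mathbb R^{n\times T}$ be a uniformly random matrix with orthonormal columns, and set
$$h(x)=h_U(x)=2Q(U^T\pi(x))+2\phi(x).$$
The bounds on $h(0)$ and $\|\nabla h\|$ follow directly. By (6.1), $[\nabla h]_\theta\le2[\nabla Q]_\theta+CGL^{-\theta}\le C$.

*Large gradients.* We claim that
$$|u_T^T\pi(x)|<1/2\quad\Longrightarrow\quad\|\nabla h(x)\|\ge1. \tag{6.3}$$
If $\|x\|\ge2L$, then $\|\nabla h(x)\|\ge2G-2(G-1)=2$. Otherwise put $z=U^Tx$, so that
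$$\tfrac12U^T\nabla h(x)=\nabla Q(z)+\mu(x)z.$$
Suppose some $z_k\le-1$. On the support of $z^-$, this vector is the sum of the three nonpositive vectors $-\nabla P(z)$, $z^-/\|z^-\|$ and $\mu(x)z$. Its norm is therefore at least one. If instead all $z_k>-1$, Lemma 6.1(a) and (b) give $k$ with $\partial_kP(z)\ge1$ and $z_k<3R$. The $k$th entry is then at most $-1/2$. This proves (6.3).

*Slow discovery.* Consider an auxiliary run $\tilde y_1,\dots,\tilde y_T$ with the same seed. Answer its $k$th query using $h_{U_k}$, where $U_k=[u_1,\dots,u_k,0,\dots,0]$. Then $\tilde y_k$ depends only on the seed and on $u_1,\dots,u_{k-1}$. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-T$. Chebyshev's inequality gives
$$\Pr\big(|u_i^T\pi(\tilde y_k)|\ge1/2\big)\le36L^2/(n-T).$$
Choose $n\ge T+36L^2T^2/\delta$. With probability at least $1-\delta$, we have $|u_i^T\pi(\tilde y_k)|<1/2$ for all $k\le i\le T$. On this event, property (c) shows that $h_U=h_{U_k}$ near $\tilde y_k$. By induction $y_k=\tilde y_k$ for every $k$, and (6.3) applies. ∎

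We now couple the objectives. Those that are too smooth to carry a long chain will decrease along one extra variable. A less smooth objective will exceed its budget before that decrease ends.

**Theorem 6.3.** *Fix the parameters in A1–A2 and $V\in\mathbb R^m_+$. Let $\bar m$ be the number of distinct values among the $\Delta_i$. There is $c>0$, depending only on $\theta_{\min}$ and $\bar m$, such that the following holds for $\epsilon\le c\min\{1,\sqrt{\Delta_1},\dots,\sqrt{\Delta_m}\}$.*

*Suppose that, on every unconstrained problem of any dimension satisfying A1–A2, a first-order method makes at most $N$ evaluations and returns an $(\epsilon,V)$-solution with probability at least $1/2$. Then*
$$N+1\ge c\,\mathcal C.$$

*Proof.* Let $T$ be the least power of two with $T\ge N+1$, and put $\eta=2\epsilon\sqrt{\bar m+2}$. For small $c$, we have $\eta\le1$ and $4\eta^2\le\min_i\Delta_i$. Suppose the conclusion fails, so that $T\le2c\,\mathcal C$. We build a random problem, with $x_0=0$, on which the method fails with probability at least $3/4$.

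*Scaling.* For $h$ as in Lemma 6.2, its *rescaling to gap $\Delta$* is
$$g(y)=\frac{\Delta}{4C_0T}\,h\left(\frac{4C_0T\eta}{\Delta}\,y\right).$$
It is nonnegative and satisfies
$$g(0)\le\frac\Delta4,\qquad\|\nabla g\|\le C\eta T^{\theta/(1+\theta)},\qquad[\nabla g]_\theta\le C\eta\left(\frac{\eta T}\Delta\right)^\theta. \tag{6.4}$$
Moreover, for $2c\le1$ and any $W\ge1$,
$$\frac\Delta\epsilon\left(\frac{H}{W\epsilon}\right)^{1/\theta}\ge\mathcal C\quad\Longrightarrow\quad W\eta\left(\frac{\eta T}\Delta\right)^\theta\le4(\bar m+2)(2c)^{\theta_{\min}}H. \tag{6.5}$$
The coefficient of $H$ on the right can be made as small as needed by the choice of $c$.

*Objectives.* Take $\bar m+1$ independent copies of $h$, with $\delta=1/(4\bar m+4)$. Give each copy its own block of variables, and add one scalar variable $t$. Rescale one copy to each distinct value of the $\Delta_j$, and let $g_j$ be the copy with gap $\Delta_j$. One copy remains. Define
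$$S=\left\{j\in I:\ \frac{\Delta_j}\epsilon\left(\frac{H_j}\epsilon\right)^{1/\theta_j}<\mathcal C\right\}.$$
By (6.4) and (6.5), $[\nabla g_j]_{\theta_j}\le H_j/2$ for $j\notin S$. If $S$ is empty, put $f_j=g_j$ for all $j$, and rescale the remaining copy to any gap.

Otherwise, choose $j_0\in S$ with the smallest gap, and write $\Delta_*=\Delta_{j_0}$. Since $\mathcal C_{j_0}\ge\mathcal C$, formula (1.1) provides $i\in I$ such that
$$\frac{\Delta_*}\epsilon\left(\frac{H_i}{W\epsilon}\right)^{1/\theta_i}\ge\mathcal C,\qquad W=1+V_i/\Delta_*. \tag{6.6}$$
We have $i\notin S$. Indeed, $i\in S$ would imply $\Delta_i\ge\Delta_*$, and then (6.6) would contradict the definition of $S$.

Let $g_0$ be the remaining copy, rescaled to gap $\Delta_*$. Put $\tilde g=g_i$ if $\Delta_i<\Delta_*$, and $\tilde g=g_0$ otherwise. Define
$$\begin{aligned}
f_j&=\frac{\Delta_*}4\,\psi\left(4-\frac{4\eta t}{\Delta_*}\right)&&(j\in S),\\
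f_i&=\tilde g+W\Delta_*\,\psi\left(\frac{4(g_0+\eta t)}{\Delta_*}-1\right),\\
f_j&=g_j&&(j\notin S\cup\{i\}).
\end{aligned}$$

*Assumptions.* All objectives are nonnegative. For $j\in S$, we have $f_j(0)=7\Delta_*/8\le\Delta_j$. The second term of $f_i$ vanishes at the origin, so
$$f_i(0)\le\tfrac14\min\{\Delta_i,\Delta_*\}. \tag{6.7}$$
Together with (6.4), this proves A2.

For $j\in S$,
$$[\nabla f_j]_{\theta_j}\le\eta(4\eta/\Delta_*)^{\theta_j}\le(4\eta^2/\Delta_*)^{\theta_j}\le1\le H_j.$$
Next, $A:=\sup\|\nabla(g_0+\eta t)\|\le C\eta T^{\theta_i/(1+\theta_i)}$. The gradient of the second term of $f_i$ is $4W\psi'(\cdot)\nabla(g_0+\eta t)$. Its $\theta_i$-Hölder constant is at most
$$4W\left([\nabla g_0]_{\theta_i}+A(4A/\Delta_*)^{\theta_i}\right)\le CW\eta(\eta T/\Delta_*)^{\theta_i}\le H_i/2,$$
by (6.4)–(6.6). Both choices of $\tilde g$ satisfy $[\nabla\tilde g]_{\theta_i}\le H_i/2$ as well. Thus A1 holds.

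*Failure of the method.* An evaluation of $F$ can be computed from one value and one gradient of each copy. Apply Lemma 6.2 to each copy, treating the other copies as part of the seed and the output $\bar x$ as one more query. With probability at least $3/4$, all rescaled copies have gradient norm at least $\eta$ at $\bar x$. We show that $\bar x$ is then not an $(\epsilon,V)$-solution.

Suppose first that $S\ne\emptyset$ and that $\eta t>3\Delta_*/4$ at $\bar x$. By (6.7),
$$f_i(\bar x)>W\Delta_*\psi(2)=\tfrac32(\Delta_*+V_i)>f_i(0)+V_i,$$
so the budget is violated.

In every other case, let $u$ have $t$-component $1$ and, in each block, the normalized negative gradient of that block's copy. Then $\|u\|=\sqrt{\bar m+2}$. Along $u$:

- each rescaled copy has derivative at most $-\eta$;
- if $S\ne\emptyset$, the function $g_0+\eta t$, and hence the second term of $f_i$, has nonpositive derivative;
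- each $f_j$ with $j\in S$ has derivative $-\eta$.

Therefore $\nabla f_j(\bar x)^Tu\le-\eta$ for all $j\in I$. Lemma 2.2(b) gives $\|s(\bar x)\|\ge\eta/\sqrt{\bar m+2}=2\epsilon$.

The success probability, averaged over the random problem, is thus at most $1/4$. This contradicts the hypothesis. ∎

**Corollary 6.4.** *Fix $m$ and the parameters in A1–A2. Let $V_i=\epsilon^{-v}$ for all $i$, with $v\ge0$. As $\epsilon\to0$, the optimal worst-case number of evaluations for finding an $(\epsilon,V)$-solution is*
$$\Theta\left(\epsilon^{-1-\max\{1/\theta_{\max},\ (1-v)/\theta_{\min}\}}\right).$$
*For any fixed $V$, it is $\Theta(\epsilon^{-(1+1/\theta_{\min})})$.*

*Proof.* Substitute $V$ in (1.1), and apply Corollary 5.2 and Theorem 6.3. ∎

In particular, the exponent $1+1/\theta_{\max}$ is attainable exactly when $v\ge1-\theta_{\min}/\theta_{\max}$. The lower bound for fixed $V$ applies to every first-order method that stays in the initial level set. This includes the monotone, average-type and max-type line searches of [5, 6, 11].

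## 7 Conclusion

For objectives of unequal smoothness, nonmonotonicity lowers the worst-case complexity, and (1.1) gives the optimal trade-off. The order obtained by Pinheiro and Grapiglia cannot be improved with a fixed budget. With a growing budget it can, both by instances of their algorithm and by the parameter-free Algorithm 2. Their Metropolis rule with $\gamma<1$ has a smaller exponent than every monotone first-order method once $\theta_{\min}$ is small enough relative to $\theta_{\max}$.

These are worst-case results, and the dimension in Theorem 6.3 grows as $\epsilon$ decreases. We have not determined the trade-off in fixed dimension, or the sharp dependence on $m$ when the gaps $\Delta_i$ differ.
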